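# AVERAGING EXPERTS DISCOUNTS THE COST OF ROUTING: MINIMAX RATES FOR CONFORMAL SET SIZE WITH FROZEN EXPERTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning a sparse router can be much cheaper than a count of its routing patterns suggests. We determine, up to constants, the minimax excess conformal set size for two families of top-$q$ routers over $M$ frozen, bounded experts. We assume a Lipschitz score, a fixed number of labels, and density and margin conditions at the comparator's quantile. The model may be misspecified. Suppose each expert has a learned embedding of capacity $D$ and every route spreads its weight over effectively at least $s$ experts. With $n\ge MD/s$ observations, the embeddings then cost
$$\min\Big\{\Big(\frac{MD}{n\sqrt s}\Big)^{1/2},\ \Big(\frac{MD}{ns}\Big)^{1/3}\Big\},$$
which decreases as more experts are averaged. For arbitrary $q$-sparse routes on a fixed partition, the usual complexity $q\log(eM/q)$ per cell becomes $\sqrt q\log(eM/q)$, again with a cube-root regime. The matching lower bounds hold for $M\ge 2q$ and miscoverage at most $1/5$. They use two labels and a linear head, and they apply to learners that may output any score.

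## 1 INTRODUCTION

Oracle inequalities for sparse routers usually charge for every support pattern that the router can produce. This accounting ignores that the selected experts are averaged. Exchanging one of many active experts barely moves the score, and it changes the prediction set only at inputs close to the conformal threshold. We therefore ask *how much of a router's combinatorial complexity must be paid for in prediction-set size.*

The question arises from RouteCP (Anonymous, 2026), which routes each target input to $q$ of $M$ source experts and then calibrates a conformal set. Its Theorem 4.1 bounds the excess set size by a sum of errors whose route-estimation term has order
$$\sqrt{\{q\log(eM/q)+V_r\log n\}/n},\tag{1.1}$$
where $V_r$ measures the router class. That analysis assumes a margin condition at the set boundary and uses it to convert score error into size error. We show that the same condition lowers the estimation error itself, and we find by exactly how much.

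Conformal scores have been selected by set size (Yang and Kuchibhotla, 2021), and $M$ scores have been averaged with uniform error of order $\sqrt{M\log n/n}$ (Luo and Zhou, 2024). Analyses of sparse mixtures count routing patterns (Zhao et al., 2024; Nguyen et al., 2026), and the bound of Zhao et al. grows with $q$. Ghosh et al. (2026) give nearly matching squared-error bounds for estimating the experts, whereas we isolate the router. Elbows in aggregation rates are classical for squared loss (Tsybakov, 2003). For voting classifiers, Schapire et al. (1998) and Koltchinskii and Panchenko (2005) use Maurey's random sparsification, and Larsen and Schalburg (2025) obtain the tight bound in terms of a single margin. With a linear margin condition and a constant error rate, that bound gives order $(\log M/n)^{1/4}$. These sparsification arguments concern weights that do not depend on the input.

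We make three contributions. First, we show that an input-dependent top-$q$ router is approximated at every input by running it on one random sub-bank of experts. Second, we chain these approximations along the set boundary. This yields an oracle inequality in which the complexity of expert-specific choices is divided by the square root of the number of experts averaged. Third, we construct examples showing that the resulting rates, including their cube-root regimes, are optimal. All results concern route estimation with frozen experts and head, before any certification step, and they allow misspecification.

Several ideas are borrowed. Sampling to study top-ranked objects goes back to Clarkson and Shor (1989), and chaining with randomized predictors to Audibert and Bousquet (2007). The lower bound combines Assouad's method with a shattering construction in the spirit of Mendelson and Schechtman (2004). Proofs appear in the appendix.

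## 2 FROZEN EXPERTS AND ROUTER CLASSES

We observe $n$ independent draws from a law $P$ on $\mathcal X\times[C]$, with empirical law $P_n$. The experts $h_1,\dots,h_M$ are fixed maps from $\mathcal X$ into a Euclidean unit ball. A router $\pi$ assigns a probability vector on $[M]$ to each input and induces
$$z_\pi(x)=\sum_e\pi_e(x)h_e(x),\qquad V_\pi(x,y)=v(x,y,z_\pi(x))\in[0,1].$$
The map $v$ is fixed and $L$-Lipschitz in its last argument on the unit ball, where $L\ge1$. This covers the least-ambiguous-set (LAC) score $1-p_y(x)$ with a frozen backbone and a Lipschitz head.

For any score $V$, let $t(V)$ be the lower $(1-\alpha)$-quantile of $V(X,Y)$. Its conformal risk is
$$\mathcal R(V)=\sum_yP\{V(X,y)\le t(V)\}.$$
Call $V$ *regular* if
$$P\{V(X,Y)\le t(V)+u\}\ge1-\alpha+u/L\qquad(0\le u\le1/L),\tag{2.1}$$
$$\sum_yP\{|V(X,y)-t(V)|\le u\}\le Lu\qquad(u>0).\tag{2.2}$$
Both conditions follow from Assumption 5 of RouteCP for a suitable $L$. The regret of $V$ against a router class $\Pi$ is
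$$\operatorname{Reg}(V)=\mathcal R(V)-\inf\{\mathcal R(V_\pi):\pi\in\Pi,\ V_\pi\text{ regular}\}.$$
We assume that some member is regular, and we consider two types of class.

**Embedding routers.** Each router has logits $r_e(x)$, with the temperature absorbed. It keeps the $q$ largest, breaking ties by index, and applies softmax to them. For an integer $s\in[1,q]$ we require
$$\sum_e\pi_e(x)^2\le1/s\qquad\text{for all }x\text{ and }\pi\in\Pi.\tag{2.3}$$
The value $s=1$ is always admissible. If the active logits differ by at most a constant, one can take $s\asymp q$.

For a sub-bank $B\subseteq[M]$, the *pattern* at $x$ consists of the ranking of $B$ and the integers
$$\big\lfloor nq\exp\{r_e(x)-\max_{e'\in B}r_{e'}(x)\}\big\rfloor,\qquad e\in B.\tag{2.4}$$
The class has *shared capacity* $D_0\ge0$ and *per-expert capacity* $D\ge1$ if, for every $B$ and every $2n$ inputs, it produces at most $\exp(D_0+D|B|)$ lists of patterns. For example, this holds when $r_e$ is determined by a shared parameter with at most $e^{D_0}$ values and an embedding $u_e$ with at most $e^D$ values. The RouteCP router
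$$r_e(x)=a^\top\mathrm{ReLU}\{A_0h_0(x)+A_uu_e+c\}\tag{2.5}$$
has capacities bounded by its shared and per-expert parameter counts, up to logarithms (Appendix A.1).

**Cellwise routers.** A partition of $\mathcal X$ into $J$ cells is fixed. On each cell the router uses an arbitrary constant probability vector with at most $q$ nonzero entries. Condition (2.3) is not imposed, and we set $D_0=0$.

One formula describes both rates. Put
$$(Q,\lambda(m))=\begin{cases}(s,\ MD/s)&\text{for embedding routers},\\(q,\ J\log(eM/m))&\text{for cellwise routers}.\end{cases}$$
We assume $n\ge\max\{\lambda(1),D_0\}$ throughout and define
$$m_*=\max\{m\in[1,Q]:m^{3/2}\lambda(m)\le n\},\qquad \rho=\Big(\frac{\sqrt{m_*}\,\lambda(m_*)}n\Big)^{1/2}.\tag{2.6}$$
Thus $n^{-1/2}\le\rho\le m_*^{-1/2}$, with equality on the right when $m_*<Q$.

## 3 ROUTING WITH THIN SET BOUNDARIES

Fix $\delta\in(0,1)$ and put
$$\rho_\delta=\rho+\sqrt{\{D_0+\log(2/\delta)\}/n},\qquad K=\lfloor\log_2(1/\rho_\delta)\rfloor.$$
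For $\theta=(\pi,t)\in\Pi\times[0,2]$, write
$$\Gamma_\theta(x)=\{y:V_\pi(x,y)\le t\},\qquad d_\theta(x)=\min_y|V_\pi(x,y)-t|.$$
We call $\theta$ *$\kappa$-thin* for a law $\mu$ if $\mu\{d_\theta\le2^{-k}\}\le\kappa2^{-k}$ for $k=0,\dots,K$. Thinness can be checked on the sample, so only the comparator needs to be regular.

**Algorithm 1** (with the constant $c_1=c_1(C,L)$ of Lemma A.2)

1. Keep the pairs $\theta$ that are $80L$-thin for $P_n$ and satisfy $P_n\{Y\in\Gamma_\theta(X)\}\ge1-\alpha+c_1\rho_\delta$.
2. Among them, choose $(\hat\pi,\hat t)$ minimizing $P_n|\Gamma_\theta|$. If none remains or $\rho_\delta>1$, choose any router.
3. Return $V_{\hat\pi}$.

Split-conformal calibration of the returned score on a fresh sample gives the usual marginal coverage. We make no claim about the running time of the minimization.

## 4 THEORETICAL PROPERTIES

**Theorem 4.1.** *For either type of class in Section 2, with probability at least $1-\delta$,*
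$$\operatorname{Reg}(V_{\hat\pi})\le c(C,L)\Big\{\rho+\sqrt{\frac{D_0+\log(2/\delta)}n}\Big\}.$$

**Theorem 4.2.** *Let $C=2$, $0<\alpha\le1/5$, $M\ge2q$ and $L\ge L_0(\alpha)$. For either type of class and any admissible parameters, there exist experts, a linear head with the LAC score, a class $\Pi$ with those parameters, and a finite family of laws with the following properties. Every member of $\Pi$ is regular under every law in the family. For every possibly randomized rule that returns an arbitrary score $\hat V$, some law in the family gives*
$$\operatorname{Reg}(\hat V)\ge c\big(\rho+\sqrt{D_0/n}\big)$$
*with probability at least $1/10$, where $c>0$ is absolute. For embedding routers, the bound $c\rho$ is attained by routers (2.5) with fixed shared weights and $\lfloor D\rfloor$-dimensional embeddings.*

Under these conditions, the minimax regret over embedding classes is
$$\sqrt{\frac{D_0}n}+\min\Big\{\Big(\frac{MD}{n\sqrt s}\Big)^{1/2},\Big(\frac{MD}{ns}\Big)^{1/3}\Big\}.\tag{4.1}$$
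Averaging discounts the embeddings but not the shared parameters. The class that forces the second term realizes at least $2^{MD/8}$ support patterns on $n$ inputs. RouteCP's support-growth condition (A.1) therefore makes (1.1) at least of order $\sqrt{MD/n}$ on that class. The true rate is smaller by a factor of at least $s^{1/4}$.

Equivalently, a small regret $\epsilon$ requires, and is achieved with,
$$n\asymp\frac{D_0}{\epsilon^2}+\frac{MD}{s\epsilon^2}\min\{\sqrt s,1/\epsilon\}$$
observations. If $M/s$, $D$ and $D_0$ stay bounded, then $O(\epsilon^{-3})$ labels suffice however large the bank becomes, although the number of embedding parameters diverges.

For cellwise routers, the minimax regret has order
$$\begin{cases}\big\{J\sqrt q\log(eM/q)/n\big\}^{1/2},&n\ge Jq^{3/2}\log(eM/q),\\[2pt]\big\{(J/n)\log\big(eM(J/n)^{2/3}\big)\big\}^{1/3},&\text{otherwise}.\end{cases}\tag{4.2}$$
To obtain the second line, put $\ell=\log(eM/m_*)\ge1$. Then $\rho=(J\ell/n)^{1/3}$, and the displayed logarithm equals $\ell-\frac23\log\ell\asymp\ell$. Thus the factor $q^{1/2}$ in (1.1) improves to $q^{1/4}$ for this class, and no further in the first regime.

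## 5 CONCLUDING REMARKS

Both rates have one explanation. Choices among $m$ averaged experts typically move the score by $m^{-1/2}$, so they affect only that fraction of inputs. Their complexity $m\lambda(m)$ is therefore multiplied by $m^{-1/2}$, and the regret they cause cannot exceed $m^{-1/2}$. Balancing the two limits gives (2.6).

The results describe estimation error and do not say which budget approximates a given target best. They do not use RouteCP's curvature assumption on its training surrogate. The labels in the lower bound are not generated by the routed model, so faster rates under exact partial sharing or such curvature are not excluded. Trainable experts and discontinuous scores such as APS are not covered.

## REFERENCES

Anonymous (2026). Conformal routing of partially transferable experts. Under review, ICLR 2027.

Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

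Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research*, 8.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4.

Ghosh, S., Nguyen, H., and Rinaldo, A. (2026). Sparsity saves compute, not samples: Oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039.

Koltchinskii, V. and Panchenko, D. (2005). Complexities of convex combinations and bounding the generalization error in classification. *Annals of Statistics*, 33.

Larsen, K. G. and Schalburg, N. (2025). Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407.

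Luo, R. and Zhou, Z. (2024). Weighted aggregation of conformity scores for classification. arXiv:2407.10230.

Mendelson, S. and Schechtman, G. (2004). The shattering dimension of sets of linear functionals. *Annals of Probability*, 32.

Nguyen, H., Le, D., Rinaldo, A., and Ho, N. (2026). When does sparse routing help? The geometry of expert separation in mixture of experts. arXiv:2611.01602.

Schapire, R. E., Freund, Y., Bartlett, P., and Lee, W. S. (1998). Boosting the margin. *Annals of Statistics*, 26.

Tsybakov, A. B. (2003). Optimal rates of aggregation. *Conference on Learning Theory*.

Yang, Y. and Kuchibhotla, A. K. (2021). Selection and aggregation of conformal prediction sets. arXiv:2104.13871.

Zhao, J., Wang, P., and Wang, Z. (2024). Generalization error analysis for sparse mixture-of-experts: A preliminary study. arXiv:2403.17404.

# APPENDIX

## A THEORETICAL DETAILS AND PROOFS

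The symbol $\lesssim$ hides constants depending only on $C$ and $L$. Suprema are assumed measurable.

### A.1 CAPACITY AND RANDOM APPROXIMATION

We first verify the capacity claim for (2.5), with $p_0$ shared parameters and embedding dimension $d_u$. By Warren's bound, $N$ polynomials of degree at most three in $k$ variables have at most $(cN)^k$ sign vectors, for an absolute $c$ (Anthony and Bartlett, 1999, Chapter 8). Take $k=p_0+d_u|B|$ and apply the bound to the at most $2nMp_0$ preactivations.

Once their signs are fixed, the logits are cubic polynomials. The patterns are then determined by the signs of $r_e-r_{e'}-\log\{l/(nq)\}$ at the $2n$ inputs, for $e,e'\in B$ and $l\in[nq]$. A second application shows that we may take
$$D_0\lesssim p_0\log(2nMp_0),\qquad D\lesssim d_u\log(2nMp_0).$$

The next lemma gives coarse versions of all routers at each scale.

**Lemma A.1.** *There is a random element $\omega$, independent of the data, with the following property. For each integer $k\ge0$ with $2^k\le n$, there are maps $z^k_{\pi,\omega}$ into the unit ball such that*
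$$\mathbb E_\omega\|z^k_{\pi,\omega}(x)-z_\pi(x)\|^2\le81\cdot4^{-k}\qquad\text{for all }\pi,x.$$
*For fixed $\omega$, these maps have at most $\exp\{D_0+\Lambda_k(\omega)\}$ restrictions to any $2n$ inputs, where*
$$\mathbb E_\omega\Lambda_k\lesssim\bar\Lambda_k:=\begin{cases}4^k\lambda(4^k),&4^k\le Q,\\Q\lambda(Q)\{1+\log(4^k/Q)\},&4^k>Q.\end{cases}$$

*Proof. Embedding routers.* Include each expert in $B$ independently with probability $p=\min(1,4^k/s)$, and put $q'=\lceil pq\rceil$. At input $x$, let $A'$ contain the top $\min(q',|B|)$ members of $B$. Define $z^k_{\pi,\omega}(x)$ as their average with weights proportional to (2.4). Empty averages are zero. This vector is determined by $x$ and the pattern of $B$, so we may take $\Lambda_k=D|B|$. Its mean is $DMp\le\bar\Lambda_k$.

Fix $x$ and write $z=z_\pi(x)$. Let $A$ be the intersection of $B$ with the original top-$q$ support. Let $z_A$ and $z_{A'}$ be the exact softmax averages over these sets. We use the fact that removing a fraction $f$ of the weight and renormalizing moves an average by at most $2f$.

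Rounding in (2.4) removes at most $q$ from a total weight of at least $nq$. Hence $\|z^k_{\pi,\omega}-z_{A'}\|\le2/n\le2\cdot2^{-k}$. If $p=1$, then $z_{A'}=z$ and we are done. Suppose therefore that $ps=4^k$.

Put $S=\sum_{e\in A}\pi_e$. By (2.3), $\mathbb E(S-p)^2\le p/s$. The vector
$$S(z_A-z)=\sum_e(\mathbf 1\{e\in B\}-p)\,\pi_e(h_e-z)$$
has independent centered summands and second moment at most $4p/s$. Since
$$p\|z_A-z\|\le\|S(z_A-z)\|+2|S-p|,$$
the $L_2$ norm of $z_A-z$ is at most $4/\sqrt{ps}=4\cdot2^{-k}$.

Both $A$ and $A'$ are initial segments of the ranking of $B$. The smaller is therefore obtained from the larger by removing its *lightest* members. With $N=|A|$, the removed fraction of weight is at most $(N-q')/N$ if $N\ge q'$, and at most $(q'-N)/q'$ otherwise. Thus
$$\|z_{A'}-z_A\|\le2|N-q'|/q',$$
which also holds when $N=0$. As $N\sim\mathrm{Bin}(q,p)$, we have $\mathbb E(N-q')^2\le pq+1\le2q'$. Moreover $q'\ge4^k$, so this difference has $L_2$ norm at most $3\cdot2^{-k}$. The three errors sum to at most $9\cdot2^{-k}$.

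*Cellwise routers.* Put $N=4^k$ if $4^k\le q$, and $N=\lceil2^k\sqrt q\rceil$ otherwise. Draw one uniform point independently from each of $N$ equal subintervals of $[0,1]$. On each cell, arrange the route's weights as consecutive intervals. Replace each weight by the fraction of the points falling in its interval.

The resulting average is unbiased. At most $\min(N,q)$ of the draws select a nonconstant expert, and each contributes variance at most $N^{-2}$. The mean squared error is therefore at most $\min(N,q)/N^2\le4^{-k}$.

If $4^k\le q$, the number of possible vectors per cell is at most $\binom{M+N-1}N\le(2eM/N)^N$. Otherwise it is at most $\binom Mq\binom{N+q}q\le(eM/q)^q(2eN/q)^q$. Taking $J$ times the logarithm completes the proof. □

### A.2 UNIFORM DEVIATIONS AND THE ORACLE INEQUALITY

We may assume $\rho_\delta\le1$, since risks lie in $[0,C]$. Then $\rho_\delta\le2^{-K}<2\rho_\delta$ and $2^K\le n$. Put
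$$H_k=D_0+\bar\Lambda_k+k+\log(2/\delta).$$
We claim that
$$\sum_{k=0}^K\sqrt{2^{-k}H_k/n}\lesssim\rho_\delta,\qquad H_k/n\lesssim\rho_\delta\le2^{-k}\quad(k\le K).\tag{A.1}$$

If $m_*<Q$, then $4^K\le\rho^{-2}=m_*$. Every $k\le K$ thus satisfies either $4^k\le m_*$ or $4^k>m_*=Q$. In both cases, with $u_k=|\log(4^k/m_*)|$,
$$2^{-k}\bar\Lambda_k/n\le\rho^2(1+u_k)e^{-u_k/2}.$$
The first case uses $\lambda(4^k)\le(1+u_k)\lambda(m_*)$. The square roots of these terms sum to $O(\rho)$, and the remaining parts of $H_k$ contribute $O(\rho_\delta)$. Bounding a single summand by the sum then gives $H_k/n\lesssim2^k\rho_\delta^2\le\rho_\delta$. This proves (A.1).

We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) in the following form. If a class of events has at most $S$ traces on any $2n$ points, then $Z=\sup_A(\sqrt{P_nA}-\sqrt{PA})^2$ satisfies
$$\Pr(Z>u)\le8Se^{-nu/4}.\tag{A.2}$$
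Integration gives $\mathbb Ee^{nZ/8}\le9S$. The definition of $Z$ also gives
$$PA\le2P_nA+2Z,\qquad|PA-P_nA|\le2\sqrt{Z\,P_nA}+Z,\tag{A.3}$$
and the same inequalities with $P$ and $P_n$ exchanged.

**Lemma A.2.** *There is $c_1=c_1(C,L)$ such that, with probability at least $1-\delta/2$, every $\theta$ that is $80L$-thin for $P_n$ satisfies*
$$\big|(P-P_n)\mathbf 1\{Y\in\Gamma_\theta(X)\}\big|\le c_1\rho_\delta,\qquad\big|(P-P_n)|\Gamma_\theta|\big|\le c_1\rho_\delta.$$

*Proof.* Define $\Gamma^k_\theta$ and $d^k_\theta$ by replacing $z_\pi$ with $z^k_{\pi,\omega}$ and $t$ with $2^{-k}\lfloor2^kt\rfloor$. Put $\Gamma_\theta^{-1}=\emptyset$ and $a=10L$. By Lemma A.1, at every $x$ the largest change over labels in score minus threshold has $L_2(\omega)$ norm at most $a2^{-k}$. Let
$$\psi_k(x)=\min\{1,4^{-k}/d_\theta(x)^2\},\qquad E_k=\{x:d^k_\theta(x)\le3a2^{-k}\}.$$
Chebyshev's inequality gives
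$$\Pr_\omega\{\Gamma^k_\theta(x)\ne\Gamma_\theta(x)\}\le a^2\psi_k(x),\tag{A.4}$$
$$\tfrac34\mathbf 1\{d_\theta(x)\le2^{-k}\}\le\Pr_\omega(x\in E_k)\le36a^2\psi_k(x).\tag{A.5}$$
The last bound is trivial if $d_\theta(x)\le6a2^{-k}$. Otherwise $x\in E_k$ requires a change of at least $d_\theta(x)/2$.

If $\theta$ is $\kappa$-thin for $\mu$, with $\kappa\ge1$, a dyadic decomposition yields
$$\mu\psi_k\le\kappa2^{-k}+\sum_{j<k}4^{j+1-k}\kappa2^{-j}+4^{-k}\le6\kappa2^{-k}.\tag{A.6}$$

For fixed $(k,\omega)$, consider the events
$$E_k,\qquad\{y\in\Gamma_\theta^k\setminus\Gamma_\theta^{k-1}\},\qquad\{y\in\Gamma_\theta^{k-1}\setminus\Gamma_\theta^k\},$$
where $\theta$ is arbitrary and $y$ is a fixed label or the true label. This class does not depend on the sample. Lemma A.1 bounds its number of traces by some $S_{k,\omega}$ with $\mathbb E_\omega\log(9S_{k,\omega})\lesssim H_k$.

Let $Z_{k,\omega}$ be its statistic in (A.2), and let $Z_k=\mathbb E_\omega Z_{k,\omega}$. Jensen's inequality and Fubini's theorem give
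$$\mathbb E\exp\{nZ_k/8-\mathbb E_\omega\log(9S_{k,\omega})\}\le1.$$
Apply Markov's inequality with failure probability $\delta2^{-k-2}$ at level $k$. With probability at least $1-\delta/2$, we obtain $Z_k\lesssim H_k/n$ for all $k\le K$. We work on this event and fix a $\theta$ that is $80L$-thin for $P_n$.

Thinness first transfers to the population. By (A.5), (A.3), (A.6) and (A.1),
$$P\{d_\theta\le2^{-k}\}\le\tfrac43\mathbb E_\omega PE_k\lesssim\mathbb E_\omega P_nE_k+Z_k\lesssim P_n\psi_k+Z_k\lesssim2^{-k}.$$
Another use of (A.6) gives $(P+P_n)\psi_k\lesssim2^{-k}$ for all $k\le K$.

Now let $f=\mathbf 1\{y\in\Gamma_\theta\}$ and $f_k=\mathbf 1\{y\in\Gamma^k_\theta\}$, so that
$$f=(f-f_K)+\sum_{k=0}^K(f_k-f_{k-1}).$$
By (A.4), $\mathbb E_\omega P_n|f_k-f_{k-1}|\lesssim2^{-k}$ and $\mathbb E_\omega(P+P_n)|f-f_K|\lesssim2^{-K}$. Apply (A.3) to the positive and negative parts of each increment, and average over $\omega$ using Cauchy–Schwarz. This gives
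$$|(P-P_n)f|\lesssim2^{-K}+\sum_{k=0}^K\big(\sqrt{2^{-k}Z_k}+Z_k\big)\lesssim\rho_\delta.$$
The last step uses (A.1), which also implies $Z_k\lesssim\sqrt{2^{-k}Z_k}$. Taking the true label proves the first claim, and summing over fixed labels proves the second. □

*Proof of Theorem 4.1.* Choose a regular $V^*=V_{\pi^*}$ whose risk is within $\rho_\delta$ of the infimum, and let $t^*=t(V^*)$. Put $w=2Lc_1\rho_\delta$. We may assume $2w\le1/L$, since otherwise the theorem follows by enlarging its constant.

We need a slightly larger threshold at which the boundary is still thin. Let $\nu(I)=\sum_yP\{V^*(X,y)\in I\}$. The Hardy–Littlewood inequality states that, for a finite measure $\mu$ on $\mathbb R$,
$$\operatorname{Leb}\Big\{t:\sup_{u>0}\frac{\mu[t-u,t+u]}{2u}>\kappa\Big\}\le\frac{3\mu(\mathbb R)}\kappa.$$
Apply it with $\kappa=10L$ to the restriction of $\nu$ to $[t^*,t^*+3w]$, whose mass is at most $3Lw$ by (2.2). The exceptional set has length at most $0.9w$. Hence some $t\in[t^*+w,t^*+2w]$ satisfies $\nu[t-u,t+u]\le20Lu$ for all $u\le w$. For $u>w$, (2.2) gives the bound $3Lu$. Thus the nonrandom pair $\theta^*=(\pi^*,t)$ is $20L$-thin for $P$.

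Apply (A.2) to each single event $\{d_{\theta^*}\le2^{-k}\}$. With probability at least $1-\delta/2$, for all $k\le K$,
$$P_n\{d_{\theta^*}\le2^{-k}\}\le40L2^{-k}+\frac{8\log(2^{k+5}/\delta)}n\le40L2^{-k}+8(k+5)4^{-k}\le80L2^{-k}.$$
Here we used $\log(2/\delta)/n\le\rho_\delta^2\le4^{-k}$.

Intersect this event with that of Lemma A.2. By (2.1), $\theta^*$ has population coverage at least $1-\alpha+2c_1\rho_\delta$, so it survives step 1 of the algorithm. The selected pair $\hat\theta$ has population coverage at least $1-\alpha$, so $t(V_{\hat\pi})\le\hat t$. Consequently,
$$\mathcal R(V_{\hat\pi})\le P|\Gamma_{\hat\theta}|\le P|\Gamma_{\theta^*}|+2c_1\rho_\delta\le\mathcal R(V^*)+2Lw+2c_1\rho_\delta.\qquad\square$$

### A.3 THE LOWER-BOUND CONSTRUCTION

Let $m$ be a power of two, and let $W\in\{\pm1\}^{m\times m}$ be a Hadamard matrix, so that $W^\top W=mI$. Let $X=(\beta,i,\zeta,U)$ be uniform on $[T]\times[m]\times\{\pm1\}\times[-1,1]$. We call $\beta$ the block.

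Expert $e$ outputs the scalar $\zeta o_e(\beta,i)$, where $|o_e|\le1$. If unit norm is desired, one can append a coordinate that the head ignores. Our routers depend only on $\beta$, so the routed output has the form $\zeta z(\beta,i)$. The head gives label 1 a logit advantage of $3+U-\zeta z$. With $\operatorname{sig}$ the logistic function, the LAC scores are
$$V(X,2)=\operatorname{sig}(3+U-\zeta z),\qquad V(X,1)=1-V(X,2).$$

Call such a class *$(T,m)$-rich* if $|z|\le1/4$ for every router and, for every $\xi\in\{\pm1\}^{T\times m}$, some router has
$$z(\beta,i)=(W\xi_\beta)_i/(4m).\tag{A.7}$$

**Lemma A.3.** *Let $\alpha\le1/5$ and let $\Pi$ be $(T,m)$-rich. There is a finite family of laws under which all routers are regular with a constant $L_0(\alpha)$. For every learner, one of these laws gives, with probability at least $1/10$,*
$$\operatorname{Reg}(\hat V)\ge10^{-4}\min\{m^{-1/2},(T\sqrt m/n)^{1/2}\}.$$

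*Proof.* Put
$$N=Tm,\qquad\gamma=\frac1{4\sqrt m},\qquad\varepsilon=\frac1{100}\min\Big\{1,\sqrt{\frac N{n\gamma}}\Big\}.$$
For $\sigma\in\{\pm1\}^{T\times m}$, define $P_\sigma$ by
$$P_\sigma(Y=2\mid X)=2\alpha(1+\Delta),\qquad\Delta=\varepsilon\zeta\sigma_{\beta i}\mathbf 1\{|U|\le\gamma\}.$$
This probability is below $1/2$. For any function $f$ of $X$ with values in $[0,1]$, we have $|\mathbb E\Delta f|\le\varepsilon\gamma/2$. We write $\operatorname{avg}$ for the average over $(\beta,i)$.

*Risk of the routers.* For $|\tau|\le1/2$, the threshold $\operatorname{sig}(3+\tau)$ always keeps label 1. It drops label 2 on $F_\tau=\{U>\zeta z+\tau\}$, which has probability $(1-\tau)/2$. The miscoverage is
$$\alpha(1-\tau)+2\alpha\,\mathbb E\Delta\mathbf 1_{F_\tau}.$$
It decreases continuously in $\tau$, at a rate between $\alpha(1-\varepsilon)$ and $\alpha(1+\varepsilon)$. The quantile therefore corresponds to the unique solution of $\tau=2\mathbb E\Delta\mathbf 1_{F_\tau}$, and $|\tau|\le\varepsilon\gamma$.

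All logits lie in a fixed compact interval, on which the derivative of $\operatorname{sig}$ is bounded above and below. The rate bound gives (2.1), and the bounded density of $U$ gives (2.2), with a constant depending only on $\alpha$. The risk is
$$2-\frac{1-\tau}2=\frac32+\mathbb E\Delta\mathbf 1_{F_\tau}\le\frac32+\mathbb E\Delta\mathbf 1_{F_0}+\frac{\varepsilon^2\gamma}2.$$

Choose the router (A.7) with $\xi_\beta=\operatorname{sign}(W^\top\sigma_\beta)$, resolving zeros arbitrarily. Put $g_\beta=W\xi_\beta/\sqrt m$, so that $z=\gamma g$. Let $\bar g$ be $g$ clipped to $[-1,1]$, and set $A_\sigma=\operatorname{avg}(\sigma\bar g)$. Integrating over $U$ and $\zeta$ gives $\mathbb E\Delta\mathbf 1_{F_0}=-\varepsilon\gamma A_\sigma/2$. Hence
$$\inf_{\pi\in\Pi}\mathcal R(V_\pi)\le\frac32-\frac{\varepsilon\gamma}2(A_\sigma-\varepsilon).\tag{A.8}$$

Now draw $\sigma$ uniformly. Each coordinate $S$ of $W^\top\sigma_\beta$ has $\mathbb ES^2=m$ and $\mathbb ES^4\le3m^2$, so Hölder's inequality gives $\mathbb E|S|\ge\sqrt{m/3}$. Since $\sigma_\beta^\top g_\beta=\|W^\top\sigma_\beta\|_1/\sqrt m$, we get $\mathbb E\operatorname{avg}(\sigma g)\ge1/\sqrt3$. Also $|g-\bar g|\le g^2/4$ and $\operatorname{avg}(g^2)=1$. Therefore
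$$\mathbb EA_\sigma\ge1/\sqrt3-1/4>0.327.\tag{A.9}$$

*Risk of an arbitrary score.* The population threshold of $\hat V$ depends on $\sigma$, and we first remove this dependence. Let $\varphi(x)$ equal 1 when $\hat V(x,2)$ is above a median of $\hat V(X,2)$ and 0 when it is below. On ties, give it the constant value that makes $\mathbb E\varphi(X)=1/2$. The law of $X$ is fixed, so $\varphi$ is determined by $\hat V$.

Let $F=\{x:\hat V(x,2)>t(\hat V)\}$, and put
$$\mu=P(F)-\tfrac12,\qquad\nu=P\{\hat V(X,1)>t(\hat V)\},\qquad I=\mathbb E\Delta\varphi.$$
The function $\mathbf 1_F-\varphi$ has constant sign, so $\mathbb E\Delta\mathbf 1_F\ge I-\varepsilon|\mu|$. Miscoverage is at most $\alpha$, and $P_\sigma(Y=1\mid X)\ge1/2$. It follows that
$$\mu-\varepsilon|\mu|+I+\nu/(4\alpha)\le0.$$
Since $1/(4\alpha)\ge1+\varepsilon$, we have $(1\pm\varepsilon)(\mu+\nu)\le-I$, with the plus sign if $\mu\le0$ and the minus sign otherwise. In either case,
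$$\mu+\nu\le-I+2\varepsilon|I|\le-I+\varepsilon^2\gamma.$$

Write $I=(\varepsilon\gamma/2)\operatorname{avg}(\sigma b)$, where
$$b_{\beta i}=\frac2\gamma\,\mathbb E\big[\zeta\mathbf 1\{|U|\le\gamma\}\varphi\mid\beta,i\big]\in[-1,1]$$
depends only on the learner's output. Because $\mathcal R(\hat V)=3/2-\mu-\nu$, (A.8) yields
$$\operatorname{Reg}(\hat V)\ge\frac{\varepsilon\gamma}2\,\Xi,\qquad\Xi=A_\sigma+\operatorname{avg}(\sigma b)-3\varepsilon\le2.$$

*Testing.* Flipping one coordinate of $\sigma$ changes the label law on an event of probability $\gamma/N$. On that event the Bernoulli Kullback–Leibler divergence is at most the chi-squared divergence, which is at most
$$\frac{(4\alpha\varepsilon)^2}{\alpha(1-\varepsilon)}\le4\varepsilon^2.$$
By Pinsker's inequality, the two laws of the sample are within total variation $\varepsilon\sqrt{2n\gamma/N}<0.015$. Thus $|\mathbb E\sigma_{\beta i}b_{\beta i}|\le0.015$ for every $(\beta,i)$.

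Together with (A.9), this gives $\mathbb E\Xi\ge0.28$. Since $\Xi\le2$, we have $\Pr(\Xi\ge0.08)\ge1/10$, and the same bound holds conditionally on some $\sigma$. On this event the regret is at least $\varepsilon\gamma/25$. Finally,
$$\varepsilon\gamma\ge\tfrac1{400}\min\{m^{-1/2},(T\sqrt m/n)^{1/2}\}.\qquad\square$$

*Proof of Theorem 4.2.* Let $m$ be the largest power of two not exceeding $m_*$. Then $m^{-1/2}\ge\rho$ and $m>m_*/2$. By Lemma A.3, a $(T,m)$-rich class with $T\ge\lambda(m_*)/8$ gives the lower bound $c\rho$. We construct one of each type.

*Cellwise routers.* Let $\ell=\lfloor\log_2(M/m)\rfloor\ge1$. Index the blocks by $(g,j)\in[J]\times[\ell]$, with $g$ determining the cell. Then $T=J\ell\ge\lambda(m)/3\ge\lambda(m_*)/3$.

Index $m2^\ell\le M$ experts by $(l,\chi)\in[m]\times\{\pm1\}^\ell$, and set
$$o_{(l,\chi)}((g,j),i)=\chi_jW_{il}/4.$$
All other experts output zero, so every route has $|z|\le1/4$. Given $\xi$, on cell $g$ put weight $1/m$ on the expert $(l,(\xi_{(g,j),l})_{j\le\ell})$ for each $l\in[m]$. This route uses $m\le q$ experts and realizes (A.7).

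*Embedding routers.* Form $G=\lfloor M/(2s)\rfloor$ groups, each consisting of $s$ pairs of experts. Give the leftover experts group index $G+1$. Let $d_u=\lfloor D\rfloor$ and index the blocks by $(g,j)\in[G]\times[d_u]$. Then $MD/(8s)\le T\le n$.

Each expert carries $d_u$ bits. The class $\Pi$ consists of all assignments in which the two members of each pair have complementary bits. On block $(g,j)$, an expert of group $g$ has logit $\log(2q)$ if its $j$th bit is 1, and $-\log(2q)$ otherwise. All other experts have logit zero. The patterns of a sub-bank $B$ depend only on its $d_u|B|$ bits, so the capacity condition holds.

Since $M-2s\ge q-s$, the support consists of one member of each pair in group $g$ and $q-s$ experts with logit zero. These choices give $2^{Ts}\ge2^{MD/8}$ support patterns across the blocks. Each selected member of group $g$ has weight
$$w=\frac{2q}{2qs+q-s}\in\Big[\frac2{3s},\frac1s\Big].$$
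This is the largest weight, so (2.3) holds.

In each group, assign $\lfloor s/m\rfloor$ pairs to each column $l$ of $W$. On the blocks of their own group, let the two members of such a pair have
$$o_e=\pm\frac{W_{il}}{4m\lfloor s/m\rfloor w}.$$
All remaining outputs are zero. Since $m\lfloor s/m\rfloor\ge s/2$, we have $|o_e|\le3/4$. Every router has $|z|\le1/4$. On block $\beta$, selecting the member with sign $\xi_{\beta l}$ from every pair assigned to column $l$ realizes (A.7).

These logits have the form (2.5). On block $(g,j)$, give the backbone the coordinates $x_{j'}=2g\,\mathbf 1\{j'=j\}$, together with $U$. For an expert $e$ in group $g_e$, let $u_{e,j'}$ be $2g_e$ plus its $j'$th bit. The function $\phi(u)=(u+1)_+-2u_++(u-1)_+$ equals $\mathbf 1\{u=0\}$ on the integers. The required logits are therefore
$$r_e=\log(2q)\sum_{j'=1}^{d_u}\big\{\phi(u_{e,j'}-x_{j'}-1)-\phi(u_{e,j'}-x_{j'})\big\}.$$

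*Shared capacity.* If $\sqrt{D_0/n}\le\rho$, the proof is complete. Otherwise $D_0>1$. Repeat the embedding construction with $G=1$, $m=1$ and $d_u=\lfloor D_0\rfloor$, requiring the positive members of all pairs to carry the same bits. The class has $2^{\lfloor D_0\rfloor}$ members, so it satisfies the capacity condition, and it is $(\lfloor D_0\rfloor,1)$-rich. Since $n\ge D_0$, Lemma A.3 gives regret at least $c\sqrt{D_0/n}$, which is the larger of the two terms. □
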